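# Nearly Quadratic Savings in Communication Rounds for Nonconvex Optimization over Low-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an $L$-smooth nonconvex function plus continuous block-separable terms over a product of compact, possibly nonconvex sets. Each block belongs to one node of a known network, and only neighboring blocks are coupled. Block-descent methods need order $L\Delta/\epsilon$ communication rounds to bring the squared stationarity residual below $\epsilon$, where $\Delta$ is the initial optimality gap. We prove that $\tilde O(\sqrt{L\Delta/\epsilon})$ rounds suffice when local computation and message size are unrestricted. The bound is independent of the number $N$ of nodes on grids of fixed dimension, on planar graphs, and on every graph class of finite Assouad–Nagata dimension. It is optimal up to logarithms, even for convex quadratics. On these networks we also determine, up to logarithms, the trade-off between rounds and subproblem diameter. On arbitrary graphs the bound holds with an extra factor $N^{o(1)}$. Lower bounds show that the saving disappears on certain bounded-degree graphs, and also when the number of oracle queries is subexponential in the block dimension.

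## 1 Introduction

We study how much communication is needed to find a stationary point of

$$
\min_{x}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\qquad x_i\in\mathcal K_i,\quad i=1,\dots,N. \tag{P}
$$

Here $f$ is smooth, the $g_i$ may be nonsmooth, and no convexity is assumed. Block $x_i$ is owned by node $i$ of a graph $G$, and $f$ is a sum of terms that couple only neighboring blocks. This structure arises in optimal control, discretized variational problems, power networks and sensor localization.

Cannelli, Facchinei, Kungurtsev and Scutari [1] proposed for (P) the asynchronous method AsyFLEXA. A distinctive feature of their framework is that a worker may minimize a rich model of the objective instead of a linearization. Their motivation is that communication is often the bottleneck, so that harder subproblems should be worth solving if they save exchanges. Their complexity bound, however, is $O(1/\epsilon)$ for every admissible model, as for the gradient method. This leaves open *how much communication harder subproblems can save on a nonconvex problem*.

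**Major contributions.** We count rounds of communication between neighbors. Local computation and message size are unrestricted, and the graph is known. Write $\Delta=F(x^0)-\min F$, and let $\mathrm{res}$ be the distance from zero to the subdifferential. Items 1–3 concern graph classes of finite Assouad–Nagata dimension, such as grids of fixed dimension and graphs excluding a fixed minor.

1. *Nonconvexity costs only logarithmic factors in rounds.* A deterministic method attains $\mathrm{res}^2=\tilde O(L\Delta/T^2)$ in $T$ rounds, independently of $N$. It needs no higher-order smoothness, error bound or constraint qualification. Apart from logarithms, no method does better even on convex quadratics (Theorems 1 and 4).

2. *The exchange rate between subproblem size and communication.* With subproblems over sets of diameter $\rho\le T$, the optimal worst-case value of $\mathrm{res}^2$ is $\tilde\Theta\big(L\Delta/(T\rho)\big)$. The lower bound covers every method that leaves a point in place when all changes of diameter at most $\rho$ increase the objective. In particular, no choice of surrogates improves the order $1/T$ of AsyFLEXA (Theorems 2 and 4).

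3. *A cubic saving in terms of the feasible set.* If $D$ is the diameter of the feasible set, the optimal rate is $\tilde\Theta(L^2D^2/T^3)$. AsyFLEXA cannot beat $L^2D^2/T$ (Theorems 3 and 4).

4. *What the saving requires.* On arbitrary graphs, item 1 holds with a factor $N^{o(1)}$. Some dependence on the graph is necessary: for every $T$ there is a bounded-degree graph on which no method beats $L\Delta/T$. The same barrier holds on a path if the number of oracle queries is subexponential in the block dimension (Theorems 1 and 5).

These are results on communication. Our method solves nonconvex subproblems globally and is not computationally efficient, and item 4 shows that this cannot be avoided for black-box objectives. The bounds are of interest when $T$ is smaller than the diameter of $G$, since otherwise every worker can collect the whole problem.

**Related work.**

- *Block descent and oracle complexity.* Asynchronous block methods for (P) are studied in [1, 2, 3]. The order $L\Delta/\epsilon$ is optimal for derivative oracles [4, Part I], and Sun and Hong [6] prove a lower bound of order $1/\epsilon$ for distributed first-order consensus methods. Order $\sqrt{L\Delta/\epsilon}$ is attainable for convex functions [4, Part II], [5]. We know of no earlier bound on rounds that improves on $L\Delta/\epsilon$, uniformly in $N$, for nonconvex problems with only a Lipschitz gradient.

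- *Graph decomposition.* Overlapping Schwarz methods have linear rates that improve with the overlap, for positive definite quadratics [8] and near regular solutions of nonlinear programs [9, 10]. Ding, Maros and Scutari [7] use value functions as messages inside tree clusters and prove sublinear convergence in the nonconvex case. We also use value functions, but as penalties.

- *Local potential problems.* The closest work is that of Balliu et al. [11]. In the LOCAL model [12], they find locally optimal labelings over finite alphabets on bounded-degree graphs. Their number of rounds is polylogarithmic in $N$ and, up to logarithms, quadratic in the ratio of the largest to the smallest improvement. We share their plan of optimizing clusters in phases while protecting the work of earlier phases. They protect it by raising an improvement threshold. Our protection mechanism is different, and it is what yields a Euclidean bound in terms of $\Delta$.

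- *Borrowed tools.* The graph partitions come from [13, 14], and the exponential weights are inspired by Agmon's estimates [16]. The instance in Theorem 4(c) is a weighted analogue of the lower bound in [11]. Theorem 5(a) uses the hidden chain of [4]. Theorem 5(b) was suggested by decoding waves in spatially coupled codes [17].

**Notation.** The node set is $\mathcal N=\{1,\dots,N\}$. Distances between nodes and diameters of node sets are measured in $G$. For $S\subseteq\mathcal N$, put $S^{+r}=\{j:\operatorname{dist}(j,S)\le r\}$ and $\|u\|_S^2=\sum_{j\in S}\|u_j\|^2$. The *$s$-components* of $S$ are its connected components when nodes at distance at most $s$ are declared adjacent. For $w\in\mathbb R^N$, the vector $wu$ has blocks $w_ju_j$.

## 2 Algorithmic Framework

Let $\mathcal K=\prod_i\mathcal K_i$, $F^*=\min_{\mathcal K}F$, $x^0\in\mathcal K$ and $\Delta=F(x^0)-F^*$.

**Assumption A (On Problem (P)).**

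- **(A1)** Each $\mathcal K_i\subset\mathbb R^{n_i}$ is nonempty and compact, and $g_i$ is continuous on $\mathcal K_i$.
- **(A2)** $f(x)=\sum_Q f_Q(x_Q)$, where $Q$ ranges over cliques of $G$, including single nodes, and each $f_Q$ is $C^1$.
- **(A3)** $\nabla f$ is $L$-Lipschitz on the convex hull of $\mathcal K$, with $L>0$.

Terms that depend on a whole neighborhood are covered by replacing $G$ with its square, which doubles the number of rounds. Remark 1 treats unbounded sets.

Let $h_i$ equal $g_i$ on $\mathcal K_i$ and $+\infty$ elsewhere, and let $\partial$ denote the limiting subdifferential [18]. We measure stationarity by

$$
\mathrm{res}_S(x)^2\triangleq\sum_{i\in S}\operatorname{dist}\big(-\nabla_if(x),\partial h_i(x_i)\big)^2,\qquad \mathrm{res}\triangleq\mathrm{res}_{\mathcal N}.
$$

Under the hypotheses of [1], the $h_i$ are subdifferentially regular. Nonexpansiveness of convex proximal maps then shows that $\mathrm{res}$ dominates the measures $\|M_F\|$ and $\|M_F^c\|$ used there.

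**Definition 1.** Let $p,\beta$ be positive integers. The graph $G$ is *$(p,\beta)$-decomposable* if, for every integer $s\ge1$, $\mathcal N$ can be partitioned into $p$ possibly empty sets whose $s$-components have diameter at most $\beta s$. We call this a partition *at scale $s$*.

A graph class has Assouad–Nagata dimension at most $p-1$ when all its members are $(p,\beta)$-decomposable for a common $\beta$.

**Assumption B (On the network).** $G$ is $(p,\beta)$-decomposable and $(q,\beta')$-decomposable.

We take $(q,\beta')=(p,\beta)$ everywhere except in Theorem 1(b).

**The penalty.** Fix a continuous $\Psi:\mathcal K\to\mathbb R$, a set $C\subseteq\mathcal N$, and integers $s\ge1$, $\lambda\ge2$. Put $m=\lambda s$ and $\theta=e^{1/s}$. Define nested sets and their outer layers by

$$
S_r=C^{+(m-r)}\ \ (0\le r\le m),\qquad S_{m+1}=\emptyset,\qquad B_r=S_r\setminus S_{r+1}.
$$

In particular $B_m=S_m=C$. For $1\le r\le m$ and $y\in\mathcal K$, let

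$$
M_r(y)\triangleq\min\big\{\Psi(z)+L\|z-y\|_{B_r}^2:\ z\in\mathcal K,\ z=y\text{ outside }S_r\big\}. \tag{1}
$$

The function $H_r\triangleq\Psi-M_r\ge0$ measures the improvement available inside $S_r$. The penalty is

$$
P[\Psi,C,s]\triangleq\sum_{r=1}^m a_rH_r,\qquad a_r\triangleq\theta^r-\theta^{r-1}. \tag{2}
$$

Given an integer $R\ge1$, set

$$
\lambda=2+\lceil2\ln(6pqR)\rceil,\quad s_1=2pq(7p\lambda)^{q-1}R,\quad m_k=\lambda s_k,\quad s_{k+1}=7\beta m_k. \tag{3}
$$

Let $V_1,\dots,V_q$ be a $(q,\beta')$-partition at scale $3m_q$. Intersect each $V_k$ with a $(p,\beta)$-partition at scale $3m_k$ to obtain $C_{k,1},\dots,C_{k,p}$. The $pq$ sets $C_{k,t}$ partition $\mathcal N$.

> **Algorithm 1: LAyered Value-function Algorithm (LAVA)**
>
> **Initialization:** $y^0=x^0$, $\Psi_1=F$.
>
> **For** $k=1,\dots,q$, perform (S.1) and (S.2):
>
> (S.1) Let $y^k$ minimize $\Psi_k$ over the points of $\mathcal K$ that equal $y^{k-1}$ outside $V_k^{+m_k}$.
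>
> (S.2) Set $\Psi_{k+1}=\Psi_k+\sum_{t=1}^pP[\Psi_k,C_{k,t},s_k]$.
>
> **Finally:**
>
> (S.3) For all $k,t$ in parallel, let $z^{k,t}$ minimize $\Psi_k(z)+L\|z-y^q\|^2$ over the points of $\mathcal K$ that equal $y^q$ outside $C_{k,t}$.
>
> **Output:** $\bar x$, where $\bar x_j=z_j^{k,t}$ for $j\in C_{k,t}$.

**Discussion on Algorithm 1.**

1. *On the subproblems.* Each minimization splits into independent pieces of bounded diameter. Ties are broken lexicographically on each piece, so all workers in a piece obtain the same solution.

2. *On the role of the penalty.* Re-optimizing $F$ on one region may destroy stationarity along its boundary. The penalty added in (S.2) vanishes at $y^k$, and it becomes very large if a later step spoils optimality on $V_k$.

3. *On the surrogates $\Psi_k$.* The surrogates of [1] have the same gradient as the objective. Ours have approximately the same first-order variation up to a positive factor on each block, and such factors do not affect stationarity. The error introduced by $H_r$ sits on two layers and has relative weight $O(1/s)$. The squares of these errors telescope to $O(L\Delta)$, so their total is $O(L\Delta/s^2)$. This is the source of the quadratic saving.

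## 3 LAVA: Communication Model

All workers know $G$, $L$ and a common random seed. The *private data* of worker $i$ are $x_i^0$, $\mathcal K_i$, $g_i$ and the terms $f_Q$ with $i\in Q$. In one round, each worker may send any message to its neighbors. Thus, in a *$T$-round method*, the output $\bar x_i\in\mathcal K_i$ is a function of the common information and of the private data within distance $T$ of $i$. This is the LOCAL model [12] on a known graph.

The model also describes asynchronous message passing. Suppose that each message takes time at most $\delta$, and let a worker start a round once it has heard from its neighbors in the previous one [15]. A $T$-round method then needs communication time at most $T\delta$, and its output does not depend on the delays. Conversely, if every message takes time $\delta$, any protocol stopped at time $T\delta$ is a $T$-round method.

The next definition expresses a limit on subproblem size without prescribing the form of the subproblems.

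**Definition 2.** The point $x^0$ is *strictly $\rho$-optimal* if $F(y)>F(x^0)$ for every $y\in\mathcal K\setminus\{x^0\}$ that differs from $x^0$ on a set of diameter at most $\rho$. A method has *reach $\rho$* if it returns $x^0$ whenever $x^0$ is strictly $\rho$-optimal.

### 3.1 Examples and special cases

**1. AsyFLEXA.** A strictly $0$-optimal point is a fixed point of every best-response map allowed in [1], including those for nonconvex constraints. Hence AsyFLEXA has reach $0$ for all surrogates, stepsizes and delays. Exact minimization over sets of diameter at most $\rho$ has reach $\rho$.

**2. Proximal gradient.** Let $x^{k+1}$ minimize $\nabla f(x^k)^T(x-x^k)+\sum_ih_i(x_i)+L\|x-x^k\|^2$. With $u=x^{k+1}-x^k$, we have $F(x^{k+1})\le F(x^k)-\frac L2\|u\|^2$ and $\mathrm{res}(x^{k+1})\le3L\|u\|$. Returning one of $x^1,\dots,x^T$ uniformly at random gives a $T$-round method of reach $0$ with

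$$
\mathbb E\,\mathrm{res}^2\le18L\Delta/T. \tag{4}
$$

**3. Grids and minor-free graphs.** A $d$-dimensional rectangular grid is $(2^d,d)$-decomposable: color cubes of side $s$ by the parities of their positions. For every fixed graph $H$, the $H$-minor-free graphs are $(3,\beta_H)$-decomposable for some $\beta_H$ [14, Theorem 1.3]; this was proved independently by Distel. Planar graphs are a special case.

**4. Arbitrary graphs.** Every graph with $N\ge2$ nodes is $(q,\lceil4N^{1/q}\ln N\rceil)$-decomposable for each $q\ge1$. We recall the ball-growing argument [13].

Put $\alpha=N^{-1/q}$. Around an available node, grow a ball in steps of $s$ until the next step would multiply the number of available nodes in it by at most $1+\alpha$. This takes at most $2\alpha^{-1}\ln N$ steps. Assign the available nodes of the ball to the current class, postpone those of the next shell, and repeat. When no available node remains, less than a fraction $\alpha$ has been postponed to the next class. Hence $q$ classes suffice.

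## 4 LAVA: Convergence Results

**Theorem 1.** *Suppose that Assumptions A and B hold, and let $R\ge1$ be an integer. Then Algorithm 1 is a deterministic method whose number of rounds and reach are at most*

$$
\tau(R)\triangleq7(q+1)\beta'm_q=14\,pq(q+1)\,\beta'\lambda\,(49p\beta\lambda^2)^{q-1}R,
$$

*and its output satisfies*

$$
\mathrm{res}(\bar x)^2\le\frac{L\Delta}{R^2}. \tag{5}
$$

*Consequently, for $0<\epsilon\le L\Delta$, the accuracy $\mathrm{res}^2\le\epsilon$ is reached in*

*(a) $O\big(\sqrt{L\Delta/\epsilon}\,\log^{2p-1}(2L\Delta/\epsilon)\big)$ rounds on a $(p,\beta)$-decomposable graph, with a constant depending only on $p$ and $\beta$;*

*(b) $\sqrt{L\Delta/\epsilon}\,\exp\big(O(\sqrt{\log N\log\log N})\big)$ rounds on any graph with $N\ge3$ nodes.*

*Proof.* See Section 7.2. ∎

**Remark 1.** Suppose the $\mathcal K_i$ are merely closed, and a positive upper bound on $\Delta=F(x^0)-\inf F$ is known. Then a variant of the method satisfies (5) with an extra factor $16$; see Section 7.2. This covers smooth unconstrained problems.

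The next result interpolates between (4) and (5).

**Theorem 2.** *Suppose that Assumption A holds and $G$ is $(p,\beta)$-decomposable. For all integers $1\le\rho\le T$, there is a randomized $T$-round method of reach $\rho$ with*

$$
\mathbb E\,\mathrm{res}^2\le c_{p,\beta}\,\log^{4p-2}(2\rho)\,\frac{L\Delta}{T\rho}.
$$

*Proof.* See Section 7.3. ∎

The method of Theorem 2 repeatedly minimizes $F$ itself over overlapping regions. It calls Algorithm 1 only once, at the end.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $D$ be the Euclidean diameter of $\mathcal K$. For every $T\ge1$, there is a randomized $T$-round method with*

$$
\mathbb E\,\mathrm{res}^2\le c_{p,\beta}\,\log^{6p-3}(2T)\,\frac{L^2D^2}{T^3}.
$$

*Proof.* See Section 7.4. ∎

## 5 Lower Bounds

The rates of Theorems 1(a), 2 and 3 are optimal, up to logarithms, on every network to which they apply whose diameter is large enough. The methods below may be randomized. All instances satisfy Assumption A and have $g_i=0$ and $\Delta>0$.

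**Theorem 4.** *Let $T\ge1$, and let $G$ contain two nodes at distance $2T+1$. For every $T$-round method, each of the following holds on some instance in which $f$ is quadratic and the $\mathcal K_i$ are intervals.*

*(a) $\mathbb E\,\mathrm{res}^2\ge\dfrac{L\Delta}{192(T+1)^2}$, and $f$ is convex.*

*(b) $\mathbb E\,\mathrm{res}^2\ge\dfrac{L\Delta}{2(T+2)(\rho+2)}$, provided that the method has reach $\rho$. If $\rho=0$, then also $\mathbb E\,\mathrm{res}^2\ge\dfrac{L^2D^2}{16(T+2)}$.*

*(c) $\mathbb E\,\mathrm{res}^2\ge\dfrac{L^2D^2}{32(T+2)^3}$.*

*Proof.* See Section 7.5. ∎

Both expensive computation and some condition on the network are needed to improve on (4). A *query* to $f_Q$ at a feasible point returns the germ of $f_Q$ there, and hence all its derivatives.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $T\ge2$, the following hold.*

*(a) Let $G$ contain two nodes at distance $T+1$. Consider a $T$-round method that accesses the terms $f_Q$ only through at most $\nu$ queries in total. If the block dimension is at least $32\ln(2\nu+2)$, then $\mathbb E\,\mathrm{res}^2\ge cL\Delta/T$ on some instance.*

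*(b) There is a graph with maximum degree $O(1)$ and $\exp(O(T\log T))$ nodes on which every $T$-round method has $\mathbb E\,\mathrm{res}^2\ge cL\Delta/T$ on some instance. The instance has $\mathcal K_i=[-1,1]$, and $f$ is a polynomial of degree four.*

*Proof.* See Section 7.6. ∎

## 6 Conclusions

On networks of finite Assouad–Nagata dimension, globally solved subproblems of diameter $\rho$ divide the number of rounds by $\rho$, up to logarithms. The saving continues until the round complexity of convex quadratic optimization is reached. This confirms the trade-off anticipated in [1], and shows that in the worst case it requires subproblems spanning several workers.

Two questions remain open. One is whether the factor $N^{o(1)}$ on general graphs can be made polylogarithmic. The other is which structured problems admit the same saving with polynomial computation and short messages.

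## 7 Appendix

### 7.1 Preliminaries

**1. Surrogates.** For $y,y'\in\mathcal K$, write $u=y'-y$ and

$$
\ell_j(y,y')\triangleq\nabla_jf(y)^Tu_j+g_j(y_j')-g_j(y_j).
$$

For $\Psi\ge F$, put $E_\Psi(y)=\sqrt{L(\Psi(y)-F^*)}$. A continuous $\Psi\ge F$ on $\mathcal K$ is a *$\kappa$-surrogate with weights $w\in[1,\infty)^N$* if

$$
\Big|\Psi(y')-\Psi(y)-\sum_jw_j\ell_j(y,y')\Big|\le\kappa E_\Psi(y)\|wu\|+o(\|u\|)\qquad\text{for all }y,y'\in\mathcal K. \tag{6}
$$

Here and below, $o(\|u\|)$ is uniform in $y,y'$, but may depend on the instance and the parameters. By (A3), $F$ is a $0$-surrogate with unit weights.

To verify (6), it suffices to prove the lower bound on the expression inside the absolute value. The upper bound follows by exchanging $y$ and $y'$, because $\ell_j(y,y')+\ell_j(y',y)=O(\|u\|^2)$ and $E_\Psi$ is uniformly continuous.

We say that $\Psi$ has *range $s$* if it is a sum of continuous terms, each attached to a set of diameter at most $s$ and determined by the blocks and private data of that set. The function $F$ has range $1$.

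In the next four lemmas, $\Psi$ is a $\kappa$-surrogate of range $s$ with weights $w$. We write $E=E_\Psi$ and $P=P[\Psi,C,s]$. By compactness, the minima in (1) are attained and $P$ is continuous. Given $y$, let $z^r$ be any minimizer in (1), and put $b_r=\|z^r-y\|_{B_r}$. Note that

$$
\Psi(z^r)\le M_r(y)\le\Psi(y). \tag{7}
$$

**2. Telescoping.**

**Lemma 1.** *We have $\ L^2\sum_{r=1}^mb_r^2\le E(y)^2\ $ and $\ P(y)\ge(e^{\lambda-1}-1)Lb_m^2$.*

*Proof.* For $r\ge2$, the point $z^r$ is feasible for $M_{r-1}(y)$ and equals $y$ on $B_{r-1}$. Hence

$$
M_{r-1}(y)\le\Psi(z^r)=M_r(y)-Lb_r^2.
$$

Also $F^*\le\Psi(z^1)=M_1(y)-Lb_1^2$. Summing these inequalities and using $M_m\le\Psi$ gives the first claim.

For $r\le m-1$, the same inequalities give $H_r(y)\ge M_m(y)-M_{m-1}(y)\ge Lb_m^2$. The second claim follows because $\sum_{r\le m-1}a_r=\theta^{m-1}-1\ge e^{\lambda-1}-1$. ∎

**3. First-order behavior of the penalty.** Let $\omega_j=\sum_{r\ge1:\,j\in S_r}a_r$. Then

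$$
1+\omega_j=\theta^{\max\{m-\operatorname{dist}(j,C),\,0\}}. \tag{8}
$$

**Lemma 2.** *For $y,y'\in\mathcal K$, let $v$ have blocks $v_j=(1+\omega_j)w_ju_j$. Then*

$$
P(y')-P(y)\ge\sum_j\omega_jw_j\ell_j(y,y')-\Big(6\lambda\kappa+\frac{12}s\Big)E(y)\|v\|-o(\|u\|).
$$

*Proof.* Fix $r$, and write $z=z^r$ and $\ell_j=\ell_j(y,y')$. Let $z'$ equal $z$ on $S_r$ and $y'$ elsewhere. Then $z'$ is feasible for $M_r(y')$, and $z'-z$ is the restriction of $u$ to the complement of $S_r$. By (6) and (7),

$$
\Psi(z')-\Psi(z)\le\sum_{j\notin S_r}w_j\Big[\ell_j+\big(\nabla_jf(z)-\nabla_jf(y)\big)^Tu_j\Big]+\kappa E(y)\|wu\|+o(\|u\|).
$$

Let $\hat z$ equal $z$ on $B_r$ and $y$ elsewhere. A node $j\notin S_r$ has no neighbor in $S_{r+1}$, so $\nabla_jf(z)=\nabla_jf(\hat z)$. If moreover $j\notin B_{r-1}$, then $j$ has no neighbor in $S_r$, so $\nabla_jf(z)=\nabla_jf(y)$. Since $\|\hat z-y\|=b_r$, the gradient differences contribute at most $Lb_r\|wu\|_{B_{r-1}}$.

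For the quadratic term in (1), we have

$$
L\|z'-y'\|_{B_r}^2\le Lb_r^2+2Lb_r\|u\|_{B_r}+L\|u\|^2.
$$

Using $w_j\ge1$, we obtain

$$
M_r(y')-M_r(y)\le\sum_{j\notin S_r}w_j\ell_j+\kappa E(y)\|wu\|+3Lb_r\|wu\|_{B_{r-1}\cup B_r}+o(\|u\|).
$$

Subtracting this from the lower bound in (6) gives

$$
H_r(y')-H_r(y)\ge\sum_{j\in S_r}w_j\ell_j-2\kappa E(y)\|wu\|-3Lb_r\|wu\|_{B_{r-1}\cup B_r}-o(\|u\|). \tag{9}
$$

The terms of $\Psi$ whose sets do not meet $S_r$ cancel in $H_r$. Thus $H_r$ depends only on the blocks in $S_r^{+s}$. Apply (9) with $y'$ replaced by the point that equals $y'$ on $S_r^{+s}$ and $y$ elsewhere. This shows that (9) remains true with $\|wu\|_{S_r^{+s}}$ in place of $\|wu\|$.

For $j\in S_r^{+s}$, (8) gives $1+\omega_j\ge\theta^{r-s}=\theta^r/e$. Since $a_r\le\theta^r/s$,

$$
a_r\le\frac es(1+\omega_j)\qquad\text{for all }j\in S_r^{+s}\supseteq B_{r-1}\cup B_r.
$$

Now multiply the improved form of (9) by $a_r$ and sum over $r$. The main terms add up to $\sum_j\omega_jw_j\ell_j$. The errors containing $\kappa$ add up to at most

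$$
m\cdot\frac es\cdot2\kappa E(y)\|v\|\le6\lambda\kappa E(y)\|v\|.
$$

The layers $B_r$ are disjoint. By Cauchy–Schwarz and Lemma 1, the remaining errors add up to at most

$$
\frac{3e}s\sum_{r=1}^mLb_r\|v\|_{B_{r-1}\cup B_r}\le\frac{3e\sqrt2}sE(y)\|v\|\le\frac{12}sE(y)\|v\|.\qquad∎
$$

**4. A bounded penalty certifies stationarity.**

**Lemma 3.** *Suppose that $\Psi(y)+P(y)\le F^*+\Delta$, and let $z=z^m$. Then*

$$
\|z-y\|^2\le\frac{\Delta}{L(e^{\lambda-1}-1)},\qquad\mathrm{res}_C(z)\le\kappa\sqrt{L\Delta}+2L\|z-y\|.
$$

*Proof.* We have $\|z-y\|=b_m$ and $P(y)\le\Delta$, so Lemma 1 gives the first bound.

By (7), $E(z)\le\sqrt{L\Delta}$. Put $\sigma_0=\kappa\sqrt{L\Delta}+2Lb_m$. For $z'\in\mathcal K$ equal to $z$ outside $C$, the minimality of $z$ and (6) give

$$
0\le\sum_{j\in C}w_j\ell_j(z,z')+\sigma_0\|w(z'-z)\|+o(\|z'-z\|).
$$

Hence, for every $\sigma>\sigma_0$, the point $z_C$ is a local minimizer of

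$$
z'_C\mapsto\sum_{j\in C}w_j\big(\nabla_jf(z)^Tz_j'+h_j(z_j')\big)+\sigma\|w(z'-z)\|_C.
$$

We use three standard facts [18, Theorem 10.1, Exercise 10.10, Proposition 10.5]. Zero is a limiting subgradient at a local minimizer. The inclusion $\partial(\phi_1+\phi_2)\subseteq\partial\phi_1+\partial\phi_2$ holds when $\phi_1$ is locally Lipschitz and $\phi_2$ is lower semicontinuous. The subdifferential of a separable sum is the product of the subdifferentials.

These facts give $\xi$ with $\|\xi\|\le1$ and

$$
0\in w_j\big(\nabla_jf(z)+\partial h_j(z_j)+\sigma\xi_j\big),\qquad j\in C.
$$

The weights cancel, so $\mathrm{res}_C(z)\le\sigma$. Let $\sigma\downarrow\sigma_0$. ∎

**5. Locality of the penalty.**

**Lemma 4.** *If the $3m$-components of $C$ have diameter at most $3\beta m$, then $P$ has range $7\beta m$.*

*Proof.* As $A$ ranges over these components, the sets $A^{+m}$ are at mutual distance greater than $m\ge s$. No term of $\Psi$ meets two of them, so (1) splits over the components. Each $H_r$ is therefore a sum of terms attached to the sets $A^{+2m}$. These sets have diameter at most $3\beta m+4m\le7\beta m$. ∎

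### 7.2 Proof of Theorem 1

*The surrogates.* We claim that $\Psi_k$ is a $\kappa_k$-surrogate of range $s_k$, where

$$
\kappa_1=0,\qquad\kappa_{k+1}=7p\lambda\kappa_k+12p/s_1.
$$

The claim is true for $k=1$. Suppose it holds for $k$, with weights $w$. Lemma 4 shows that $\Psi_{k+1}$ has range $s_{k+1}$.

Let $\omega^t$ be given by (8) for $C_{k,t}$, and put $w_j'=w_j(1+\sum_t\omega_j^t)$. Add the lower bound in (6) for $\Psi_k$ to the $p$ inequalities of Lemma 2. We have $E_{\Psi_k}\le E_{\Psi_{k+1}}$, and each weighted norm that appears is at most $\|w'u\|$. Thus $\Psi_{k+1}$ is a surrogate with weights $w'$ and constant

$$
\kappa_k+p(6\lambda\kappa_k+12/s_k)\le\kappa_{k+1}.
$$

This proves the claim. Since $7p\lambda-1\ge12p$, the recursion and (3) give

$$
\kappa_k\le\frac{(7p\lambda)^{q-1}}{s_1}=\frac1{2pqR},\qquad k\le q. \tag{10}
$$

*Descent.* Every set $S_r$ used in (S.2) lies in $V_k^{+m_k}$, and $y^k$ minimizes $\Psi_k$ over those blocks. Hence all the new penalties vanish at $y^k$, and

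$$
\Psi_{k+1}(y^k)=\Psi_k(y^k)\le\Psi_k(y^{k-1}).
$$

It follows that $\Psi_{q+1}(y^q)\le F(x^0)$. All penalties are nonnegative, so

$$
\Psi_k(y^q)+P[\Psi_k,C_{k,t},s_k](y^q)\le F^*+\Delta\qquad\text{for all }k,t. \tag{11}
$$

*Residual.* Put $b=\sqrt{\Delta/L}/(6pqR)$. By (3), $e^{\lambda-1}-1\ge(6pqR)^2$. Step (S.3) is problem (1) with $r=m_k$ and $y=y^q$. Lemma 3, (10) and (11) therefore give

$$
\|z^{k,t}-y^q\|\le b,\qquad\mathrm{res}_{C_{k,t}}(z^{k,t})\le\frac{\sqrt{L\Delta}}{2pqR}+2Lb.
$$

The points $\bar x$ and $z^{k,t}$ agree on $C_{k,t}$, and $\|\bar x-z^{k,t}\|\le\|\bar x-y^q\|\le\sqrt{pq}\,b$. By (A3),

$$
\mathrm{res}_{C_{k,t}}(\bar x)\le\frac{\sqrt{L\Delta}}{2pqR}+3\sqrt{pq}\,Lb\le\frac{\sqrt{L\Delta}}{\sqrt{pq}\,R}.
$$

Squaring and summing over the $pq$ sets proves (5).

*Rounds.* Let $A$ range over the $3m_q$-components of $V_k$. The sets $A^{+m_k}$ are at mutual distance greater than $m_q\ge s_k$. Hence (S.1) and (S.3) split into one piece for each $A$. A piece involves only blocks and data in $A^{+2m_q}$, which has diameter at most $7\beta'm_q$. There are $q+1$ successive stages, so $\bar x_i$ depends only on data within distance $\tau(R)$ of $i$.

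*Reach.* Let $x^0$ be strictly $\tau(R)$-optimal. Suppose inductively that $y^{k-1}=x^0$ and $\Psi_k(x^0)=F(x^0)$. If $y\ne x^0$ differs from $x^0$ within one piece, then $\Psi_k(y)\ge F(y)>\Psi_k(x^0)$. Thus $y^k=x^0$ and $\Psi_{k+1}(x^0)=F(x^0)$. The same comparison in (S.3) gives $\bar x=x^0$.

*Statements (a) and (b).* Take $R=\lceil\sqrt{L\Delta/\epsilon}\,\rceil$. Statement (a) follows with $(q,\beta')=(p,\beta)$.

For (b) we may assume $R\le N$, because $N$ rounds suffice to solve (P) exactly. Example 4 with $\lceil\log_2N\rceil$ classes gives $p,\beta=O(\log N)$. Using it again with $q=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$ gives $\beta'=O(N^{1/q}\log N)$. Then $\lambda=O(\log N)$, and

$$
\ln\big(\tau(R)/R\big)=O\big(q^{-1}\ln N+q\ln\ln N\big)=O\big(\sqrt{\ln N\ln\ln N}\big).\qquad∎
$$

*Proof of Remark 1.* Let $\bar\Delta\ge\Delta$ be the known bound. Run Algorithm 1, with Lipschitz constant $2L$, on $F+\frac L{2R^2}\|x-x^0\|^2$. Intersect each $\mathcal K_i$ with the ball of radius $3R\sqrt{\bar\Delta/L}$ about $x_i^0$. The initial gap of this problem is at most $\Delta$.

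By (11), $\|y^q-x^0\|\le R\sqrt{2\Delta/L}$. Also $\|\bar x-y^q\|\le\sqrt{\Delta/L}$. Hence $\|\bar x-x^0\|\le(1+\sqrt2)R\sqrt{\Delta/L}$, and the ball constraints are inactive at $\bar x$. Removing the gradient of the added quadratic gives $\mathrm{res}(\bar x)\le(1+2\sqrt2)\sqrt{L\Delta}/R\le4\sqrt{L\Delta}/R$. ∎

### 7.3 Proof of Theorem 2

Fix $R$, write $\tau=\tau(R)$, and let $\bar x(x)$ be the output of Algorithm 1 started at $x$. Let $\Delta_S(x)$ be the largest decrease of $F$ obtainable from $x$ by changing the blocks in $S$. We first show that, for every $A\subseteq\mathcal N$,

$$
\mathrm{res}_A(\bar x(x))^2\le\frac{L\,\Delta_S(x)}{R^2},\qquad S=A^{+(\tau+1)}. \tag{12}
$$

Replace $\mathcal K_j$ by $\{x_j\}$ for all $j\notin S$. This changes no data within distance $\tau$ of $A^{+1}$. It therefore leaves the outputs on $A^{+1}$, and the residual on $A$, unchanged. The new instance has initial gap $\Delta_S(x)$, so (5) gives (12).

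Take a partition $A_1,\dots,A_p$ at scale $3(\tau+1)$. Given $x^k$, draw $t$ uniformly from the common seed. Obtain $x^{k+1}$ by minimizing $F$ over the blocks in $A_t^{+(\tau+1)}$. As in Lemma 4, this problem splits into pieces and takes at most $\bar\tau(R)\triangleq7\beta(\tau+1)$ rounds. By (12),

$$
\mathbb E\big[F(x^k)-F(x^{k+1})\mid x^k\big]\ge\frac{R^2}{pL}\,\mathrm{res}(\bar x(x^k))^2.
$$

Draw $k$ uniformly from $\{0,\dots,J-1\}$ and return $\bar x(x^k)$. This method takes at most $J\bar\tau(R)$ rounds and has reach $\bar\tau(R)$. Summing the last inequality gives

$$
\mathbb E\,\mathrm{res}^2\le\frac{pL\Delta}{JR^2}.
$$

If $\rho\ge\bar\tau(1)$, choose the largest $R$ with $\bar\tau(R)\le\rho$, and let $J=\lfloor T/\rho\rfloor\ge T/(2\rho)$. Then $R\ge c'\rho/\log^{2p-1}(2\rho)$, where $c'>0$ depends only on $p,\beta$, and the theorem follows. If $\rho<\bar\tau(1)$, it follows from (4). ∎

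### 7.4 Proof of Theorem 3

We construct a starting point with a small gap. Take a partition $A_1,\dots,A_p$ at scale $3R$. Draw $r$ uniformly from $\{1,\dots,R\}$, and let

$$
Z=\{j:\operatorname{dist}(j,A_t)=r\text{ for some }t\}.
$$

Each node lies in $Z^{+1}$ with probability at most $3p/R$.

A connected component of $G-Z$ meets some $A_t$ and contains no node at distance $r$ from $A_t$. It therefore lies within distance $R$ of a single $3R$-component of $A_t$, and has diameter at most $5\beta R$.

For $j\in Z$, let $\hat x_j$ minimize $\nabla_jf(x^0)^Tx_j+g_j(x_j)$ over $\mathcal K_j$. Complete $\hat x$ by minimizing $F$ over the other blocks. This splits over the components of $G-Z$ and takes $O(\beta R)$ rounds.

Let $x^*$ solve (P). Compare $\hat x$ with the point that equals $\hat x$ on $Z$ and $x^*$ elsewhere. The descent lemma and the choice of $\hat x_j$ give

$$
\begin{aligned}
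F(\hat x)-F^*&\le\sum_{j\in Z}\big(\nabla_jf(x^*)-\nabla_jf(x^0)\big)^T(\hat x_j-x_j^*)+\frac L2\|\hat x-x^*\|_Z^2\\
&\le L\|x^*-x^0\|_{Z^{+1}}\|\hat x-x^*\|_Z+\frac L2\|\hat x-x^*\|_Z^2\\
&\le\frac{3L}2\sum_{j\in Z^{+1}}\operatorname{diam}(\mathcal K_j)^2.
\end{aligned}
$$

The expectation of the last expression is at most $5pLD^2/R$. Running Algorithm 1 from $\hat x$ yields $\mathbb E\,\mathrm{res}^2\le5pL^2D^2/R^3$, after $O(R\log^{2p-1}(2R))$ rounds in total.

Choose the largest $R$ that fits in $T$ rounds. If $R=1$ does not fit, then $T$ is bounded in terms of $p,\beta$, and one proximal gradient step gives $\mathrm{res}\le3LD$. ∎

### 7.5 Proof of Theorem 4

Label the first $n$ nodes of a shortest path by $1,\dots,n$. Set $\mathcal K_j=\{0\}$ at all other nodes, and $x^0=0$. Each construction has a parameter $\sigma$ that appears only in the data of node $1$. The outputs of nodes $j\ge T+2$ do not depend on $\sigma$. We put $x_{n+1}=0$.

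**(a)** Let $n=2T+2$ and $\mathcal K_j=[-n,n]$. For a uniform sign $\sigma$, let

$$
f(x)=\frac12\sum_{j=1}^n(x_j-x_{j+1})^2-\sigma x_1.
$$

The minimizer is $x_j^*=\sigma(n+1-j)$. We have $\Delta=n/2$ and may take $L=4$.

Since $x_j^2\le n\sum_k(x_k-x_{k+1})^2$, the function $f$ is $n^{-2}$-strongly convex on $\mathcal K$. Hence $\mathrm{res}(x)\ge\|x-x^*\|/n^2$. Averaging over $\sigma$ gives

$$
\mathbb E\,\mathrm{res}^2\ge\frac1{n^4}\sum_{j=T+2}^n(n+1-j)^2\ge\frac1{24n}=\frac{L\Delta}{192(T+1)^2}.
$$

**(b)** Let $n=T+2$, $\mathcal K_j=[0,1]$ and $\alpha=1/(\rho+2)$. With the constant $x_0=\sigma\in\{0,1\}$, let

$$
f(x)=\sum_{j=1}^nx_j(1-\alpha-x_{j-1}).
$$

We may take $L=2$.

Suppose that $\sigma=0$. Let $y\ne0$ have at most $\rho+1$ nonzero entries, and let $y_i$ be the largest. Bound each product $y_{j-1}y_j$ by its factor farther from $i$. This gives

$$
f(y)\ge y_i-\alpha\sum_jy_j\ge y_i\big(1-\alpha(\rho+1)\big)>0.
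$$

Thus the origin is strictly $\rho$-optimal, and node $n$ outputs $0$.

Node $n$ must then also output $0$ when $\sigma=1$. In that case, let $j$ be the first index whose output satisfies $x_j<1$. Then $\nabla_jf(x)\le-\alpha$ and $\partial h_j(x_j)\subseteq(-\infty,0]$, so $\mathrm{res}(x)\ge\alpha$. Since $\Delta=\alpha n$ and $D^2=n$, both bounds follow.

**(c)** Let $n=T+2$ and $\mathcal K_j=[-1,1]$. With $x_0=\sigma$ a uniform sign, let

$$
f(x)=-\sum_{j=1}^n\frac{n+1-j}n\,x_{j-1}x_j.
$$

Then $D^2=4n$, and we may take $L=2$. With probability at least $1/2$, the output has $x_n\ne\sigma$. At the first $j$ with $x_j\ne\sigma$, we have $\sigma\nabla_jf(x)\le-1/n$ and $\sigma\,\partial h_j(x_j)\subseteq(-\infty,0]$. Hence

$$
\mathbb E\,\mathrm{res}^2\ge\frac1{2n^2}=\frac{L^2D^2}{32n^3}.\qquad∎
$$

### 7.6 Proof of Theorem 5

**(a)** Use a shortest path with $n=T+2$ nodes, as above, and start at $x^0=0$. Let each $\mathcal K_j$ on the path be the unit ball of $\mathbb R^d$. Draw independent uniform unit vectors $v_j$, and put $t_j=v_j^Tx_j$ and $t_0=1$. Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let

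$$
f(x)=-\sum_{j=1}^n\varphi(t_{j-1})(1+t_j).
$$

Then $L=O(1)$ and $0<\Delta\le2n$.

The first term is held only by node $1$. The output of node $n$ is therefore determined by at most $\nu$ queries to the other terms. Term $j\ge2$ vanishes near every point with $t_{j-1}<1/4$.

Consider the run in which all these queries are answered by the zero germ. Its queries and its output at node $n$ are independent of the $v_j$. For a fixed $\|x_j\|\le1$, the spherical cap bound gives $\mathbb P(t_j\ge1/4)\le e^{-d/32}$. Hence, with probability at least $1-(\nu+1)e^{-d/32}\ge1/2$, this run agrees with the true one and its output has $t_n<1/2$.

On that event, let $j$ be the first index with $t_j<1/2$. Then $-\nabla_jf(x)=av_j$ for some $a\ge1$. The normal cone at $x_j$ is either $\{0\}$ or the ray through the unit vector $x_j$. In both cases $\mathrm{res}(x)^2\ge3/4$, which proves (a).

**(b)** Put $n=T+1$ and $\eta=1/448$. Let $d\ge8/\eta$ be a sufficiently large absolute integer constant, and let $M=(48nd)^{2n}$. Take disjoint layers $U_0,\dots,U_n$, each with $M$ nodes.

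*The graph.* For each $j=1,\dots,n$, we form a family of $dM$ triples in $U_{j-1}^3$ and a family of $dM$ quadruples in $U_{j-1}^3\times U_j$. Each family consists of $d$ groups of $M$ tuples. Within a group, each position is filled by an independent uniform permutation of the appropriate layer.

For a family of $k$-tuples and functions $\phi_1,\dots,\phi_k$ from the respective layers to $[-1,1]$, consider the average

$$
\frac1{dM}\sum_e\prod_{i=1}^k\phi_i(e_i). \tag{13}
$$

Its expectation is the product of the means of the $\phi_i$. A transposition in one permutation changes it by at most $4/(dM)$. Exposing the at most $4dM$ entries in turn, Azuma's inequality bounds the probability of a deviation greater than $\eta/2$ by $2\exp(-\eta^2dM/512)$.

By multilinearity, it suffices to consider sign-valued functions. There are at most $2n\cdot2^{4M}$ choices of a family and such functions. For $d$ large, all deviations are therefore at most $\eta/2$ with probability greater than $1/2$.

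A *cycle of length $l\ge1$* consists of $l$ distinct tuples in cyclic order, each with distinct entry and exit positions, such that each exit holds the same node as the next entry. There are at most $(24ndM)^l$ candidates. For $l\le2n$, each occurs with probability at most $(M-2l)^{-l}\le(2/M)^l$. With probability at least $1/2$, there are thus at most $4(48nd)^{2n}=4M$ cycles of length at most $2n$.

Fix an outcome with both properties, and delete one tuple from each short cycle. This changes (13) by at most $4/d\le\eta/2$. Every average (13) is now within $\eta$ of the product of the means, and no tuple repeats a node. Let $G$ join two nodes when they share a remaining tuple. Each node lies in at most $7d$ tuples, so $G$ has bounded degree. It has $(n+1)M=\exp(O(T\log T))$ nodes.

*The instance.* Draw independent uniform signs $\sigma_v$, and write $y_v=\sigma_vx_v$. On $[-1,1]^N$, with $x^0=0$, let

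$$
f(x)=-\sum_{v\in U_0}y_v-\frac1d\sum_e\prod_{v\in e}y_v.
$$

The absolute row sums of the Hessian are at most $21$, so we may take $L=21$. Also $0<\Delta\le(2n+1)M$.

*The last layer cannot learn its signs.* Let $v\in U_n$. Its distance from $U_0$ exceeds $T$. It therefore sees only the products $\prod_{u\in e}\sigma_u$ for tuples $e$ that meet $\{v\}^{+T}$. There are no cycles of length at most $2T+2$, so these tuples and their nodes form a tree in the incidence graph.

Root this tree at $v$, and build a set $W\ni v$ by moving outward. Whenever the parent node of a tuple is in $W$, add exactly one of its children. Then $W$ meets each visible tuple in an even number of nodes. Flipping the signs on $W$ preserves the view of $v$ and reverses $\sigma_v$. The output therefore satisfies $\mathbb E\,y_v=0$.

Let $\bar y_j$ be the mean of the output $y$ over $U_j$. Markov's inequality applied to $1+\bar y_n$ gives $\mathbb P(\bar y_n<1/2)\ge1/3$.

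*The residual.* On this event, let $j$ be the first index with $\bar y_j<1/2$, and put $\bar y_{-1}=1$. Let $u_v=\sigma_v-x_v$ on $U_j$, and $u_v=0$ elsewhere. Then $x+u$ is feasible and $\|u\|\le2\sqrt M$. Since the box is convex,

$$
-\nabla f(x)^Tu\le2\sqrt M\,\mathrm{res}(x).
$$

Apart from the linear term, $-\nabla f(x)^Tu/M$ is a sum of at most seven averages (13). In each of them, one argument is $1-y$, which takes values in $[0,2]$. Hence

$$
-\frac{\nabla f(x)^Tu}M\ge(1-\bar y_j)\Big[\bar y_{j-1}^3+3\bar y_j^2(1+\bar y_{j+1})\Big]-14\eta\ge\frac1{16}-\frac1{32}=\frac1{32},
$$

where the second term in brackets is absent if $j=n$. Thus $\mathrm{res}(x)\ge\sqrt M/64$ with probability at least $1/3$. Averaging over the signs gives an instance with $\mathbb E\,\mathrm{res}^2\ge cL\Delta/T$. ∎
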